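# THE COUPON COLLECTOR IS THE WORST CASE: CLASS COVERAGE UNDER SINKHORN BALANCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The test-time adaptation method EXACT waits for $CH_C$ samples, the mean time for uniform i.i.d. labels to cover $C$ classes. It then describes the samples by a Sinkhorn-balanced matrix, in which each sample has its own label distribution. We ask whether labels drawn from such a matrix can cover the classes worse than i.i.d. labels do. They cannot. At every sample size $N\ge C$, the uniform matrix is the unique minimizer of the coverage probability. The comparison extends to the distributions of the number of missing classes and of the smallest and largest class counts. The case $N=C$ is van der Waerden's permanent inequality. For a nonuniform class marginal the comparison can fail, and we locate the failure as $C$ grows. For each of EXACT's long-tailed marginals, i.i.d. sampling stops being the worst case when the expected number of missing classes passes one. We also obtain the best coverage bound that is a product over classes.

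## 1 INTRODUCTION

A class prototype can be estimated only if the class has been observed. Since labels are hidden at test time, EXACT (Anonymous, 2026) enables prototypes at the coupon-collector time $CH_C$, where $H_C=\sum_{j\le C}1/j$. At this size, fewer than one class is missing in expectation. The method then builds its prototypes from Sinkhorn assignments, which at convergence are row-stochastic matrices with equal column sums.

These two steps use different models of the labels. The threshold gives every sample the same uniform distribution. The assignment gives each sample its own distribution and makes only their average uniform. The second model also describes a stream whose label distribution drifts. This leads to a question: *among all assignments with a given class marginal, is i.i.d. sampling the worst case for class coverage?*

Two special cases are classical. For two balanced classes, a positive answer follows from Hoeffding (1956). For a square balanced matrix, the coverage probability is the permanent, and a positive answer is the theorem of Egorychev (1981) and Falikman (1981). Adaptation operates between these cases, with many classes and several samples per class. To our knowledge, the question has not been studied there.

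We make three contributions:

- We prove that uniform i.i.d. sampling is the unique worst case among balanced assignments. This holds at every sample size, for a family of events that includes coverage, and also for shuffled finite target sets.
- We give a coverage bound for arbitrary marginals and show that its per-class factor is optimal.
- We identify a sharp transition under class imbalance. For long-tailed marginals it occurs at one expected missing class, the level that EXACT uses to motivate its threshold.

## 2 RELATED WORK

**Balanced Assignments for Adaptation.** Sinkhorn normalization (Cuturi, 2013) controls pseudo-label marginals in EXACT and in Amar & Lindenbaum (2026). EXACT's coverage analysis treats i.i.d. labels and shuffled sets with fixed labels. We allow any independent label distributions.

**Extremal Coupon Collecting.** Among i.i.d. collectors, the uniform one is stochastically fastest (see Anceaume et al., 2015) and has the smallest variance (Yu, 2017). Recent extensions include Long (2026) and Doumas & Spektor (2026). These works vary a distribution shared by all draws. We fix the average distribution and let the draws differ, which makes the uniform collector the slowest. This comparison, and the device of averaging two trials, go back to Hoeffding (1956) for Bernoulli sums. Gleason (1970) connected such sums with permanents.

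**Permanents and Capacity.** Friedland (1982) extended van der Waerden's inequality to sums of subpermanents. Gurvits (2009) extended it to coefficients of strongly log-concave polynomials, which handles the event that all class counts are equal. Related methods bound sums of coefficients (Anari et al., 2018; Gurvits & Leake, 2021), with losses that can be exponential in the degree. Our balanced inequality combines Gurvits's theorem with the Lorentzian polynomials of Brändén & Huh (2020) and a padding device of Friedland & Gurvits (2008). Once the polynomial is chosen, the deduction is short and loses nothing. The transition under imbalance needs a separate argument.

## 3 METHOD

### 3.1 The Expectation–Coverage Gap

Let $N$ independent labels have distributions $P_1,\dots,P_N$ with average $p$, and let $U_N$ count the missing classes. The AM–GM inequality gives

$$\mathbb E[U_N]=\sum_c\prod_i(1-P_{ic})\le\sum_c(1-p_c)^N. \tag{1}$$

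Thus i.i.d. sampling is always worst in expectation. Coverage behaves differently, because classes can compete for the same samples. The rows $(\frac12,\frac12,0)$, $(0,0,1)$, $(0,0,1)$ never cover three classes. Three i.i.d. draws from their average do so with probability $1/9$.

### 3.2 Problem Setup and Overview

An *assignment* is an $M\times C$ row-stochastic matrix $P$, with $C\ge2$. Its *marginal* $p=\frac1M\sum_iP_i$ is assumed positive. It is *balanced* if $p=u:=(1/C,\dots,1/C)$. We write $\bar P$ for the matrix with every row equal to $p$.

Labels $y_i\sim P_i$ are drawn independently. We observe a uniformly random subset of $N\le M$ of them and let $S=(N_1,\dots,N_C)$ be the class counts. Under $\bar P$, the vector $S$ has the multinomial law $\mathrm{Mult}(N,p)$. When $M=N$, we write

$$F(P)=\Pr\nolimits_P(U_N=0),\qquad \lambda_c=Np_c .$$

Our approach encodes an event by a polynomial with one variable for each sample. Its probability is then a single coefficient, up to a known factor. Formal statements and all proofs are in Appendix A.

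### 3.3 Coverage Under Balanced Assignments

Let $D_r(S)=\sum_c(r-N_c)_+$ be the number of further samples needed to give each class $r$ examples, so that $D_1=U_N$. For every balanced $P$, every $N\le M$, every finite set $R$ of positive integers and all integers $k_r$,

$$\Pr\nolimits_P\big(D_r\le k_r\ \ \forall r\in R\big)\ \ge\ \Pr\nolimits_{\bar P}\big(D_r\le k_r\ \ \forall r\in R\big). \tag{2}$$

If the right side is neither 0 nor 1, equality forces $P=\bar P$ (Proposition 2). In particular, $U_N$ and $\max_cN_c$ are stochastically largest under $\bar P$, and $\min_cN_c$ is stochastically smallest. For $M=N$,

$$F(P)\ \ge\ \sum_{j=0}^C(-1)^j\binom Cj\Big(1-\frac jC\Big)^N. \tag{3}$$

Taking $N=M=C$ gives $\operatorname{per}P\ge C!/C^C$. Taking $M=C$ and the event $U_N\le C-N$ gives Friedland's theorem. Taking $C=2$ and $M=N$ gives Hoeffding's theorem for intervals centered at the mean $N/2$.

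### 3.4 Coverage Under Arbitrary Marginals

Finitely many Sinkhorn iterations leave the marginal nonuniform. Whenever every $\lambda_c\ge1$, we still have

$$F(P)\ge\prod_c\psi(\lambda_c),\qquad \psi(\lambda)=\inf_{z>0}\,e^{-\lambda}(e^z-1)(\lambda/z)^\lambda . \tag{4}$$

The factor $\psi$ cannot be increased at any rational $\lambda$ (Proposition 3).

## 4 CONSEQUENCES AND SCOPE

### 4.1 The Threshold $CH_C$ as a Worst-Case Value

Let $T_{\rm cov}$ be the cover time of the uniform collector. Reveal the labels of a balanced assignment in random order, and let $T$ be their cover time, possibly infinite. Eq. 2 gives $\Pr(T>N)\le\Pr(T_{\rm cov}>N)$ for all $N\le M$. Hence $\mathbb E\min(T,M)\le CH_C$, and $\bar P$ attains this bound as $M\to\infty$.

One might replace EXACT's fixed threshold by a rule that waits until the current balanced assignment reports $F(P)\ge\theta$. By Eq. 3, this rule never waits beyond the $\theta$-quantile of $T_{\rm cov}$, even if all samples truly come from one class. At $N=\lceil CH_C\rceil$, the right side of Eq. 3 tends to $\exp(-e^{-\gamma})\approx0.570$, where $\gamma$ is Euler's constant (Erdős & Rényi, 1961). The union bound from Eq. 1 gives about $0.439$ there, and gives nothing for $N\le(C-1)\log C$.

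### 4.2 Class Imbalance and the Scope of the Comparison

Take $M=N$. We call $(p,N)$ *safe* if $F(P)>F(\bar P)$ for every $P\ne\bar P$ with marginal $p$. We call it *unsafe* if $F(P)<F(\bar P)$ for some such $P$. Define

$$w_c=e^{-\lambda_c},\qquad m=\sum_cw_c,\qquad \delta=\max_cw_c,\qquad \Theta(w)=\sum_cw_c-\frac{C^2}{\sum_cw_c^{-1}} . \tag{5}$$

Any marginal is safe when $m\le1-\varepsilon$ and $\delta$ is small enough. If $m$ stays bounded and $p_{\max}/p_{\min}$ is at most a constant below two, the transition as $C\to\infty$ is at $\Theta(w)=1$ (Proposition 4). Note that $\Theta(w)=0$ for balanced assignments.

EXACT's imbalance experiments use $p_j\propto\rho^{-j/(C-1)}$, $0\le j<C$. Fix $\rho>1$ and $\varepsilon>0$. For all large $C$ and every $N\ge C$,

$$\mathbb E_{\bar P}[U_N]\le1-\varepsilon\ \Rightarrow\ \text{safe},\qquad \mathbb E_{\bar P}[U_N]\ge1+\varepsilon\ \Rightarrow\ \text{unsafe} \tag{6}$$

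(Proposition 5). At $\rho=1$, in contrast, every $N\ge C$ is safe.

The transition concerns which assignment is worst, and the loss just beyond it is small. While $m$ is bounded, Proposition 3 gives $F(P)\ge e^{-m}-o(1)$, which is also the i.i.d. limit. When $N/C\to1$, some assignments with a long-tailed marginal never cover all classes.

## 5 CONCLUSION

The uniform coupon collector is the exact worst case for class coverage under balanced assignments. Under long-tailed marginals with many classes, i.i.d. sampling keeps this role only while at most about one class is expected to be missing. These results assume independent labels and concern coverage rather than accuracy. We have not determined the transition for arbitrary marginals with imbalance ratio two or more, or the minimizing assignment in the unsafe range.

## AI USE STATEMENT

An AI model produced the results and the text. The proofs have not been machine-checked.

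## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A.1 states the published results used in the proofs.

## REFERENCES

R. Amar and O. Lindenbaum. Controlling temporal pseudo-label marginals for stable online test-time adaptation. arXiv:2611.12242, 2026.

N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

E. Anceaume, Y. Busnel, E. Schulte-Geers, and B. Sericola. Optimization results for a generalized coupon collector problem. arXiv:1504.03878, 2015.

Anonymous. EXACT: Estimation–support asymmetry in test-time adaptation. Submission to ICLR 2027, 2026.

E. A. Bender. Central and local limit theorems applied to asymptotic enumeration. *J. Combin. Theory A*, 15:91–111, 1973.

P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192:821–891, 2020.

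M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *NeurIPS*, 2013.

A. V. Doumas and S. Spektor. Equal probabilities maximize the expected deficit in the siblings of the coupon collector. arXiv:2606.21591, 2026.

G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42:299–305, 1981.

P. Erdős and A. Rényi. On a classical problem of probability theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 6:215–220, 1961.

D. I. Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. *Mat. Zametki*, 29:931–938, 1981.

S. Friedland. A proof of a generalized van der Waerden conjecture on permanents. *Linear Multilinear Algebra*, 11:107–120, 1982.

S. Friedland and L. Gurvits. Lower bounds for partial matchings in regular bipartite graphs and applications to the monomer–dimer entropy. *Combin. Probab. Comput.*, 17, 2008.

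A. M. Gleason. Remarks on the van der Waerden permanent conjecture. *J. Combin. Theory*, 8:54–64, 1970.

L. Gurvits. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*, 2009. arXiv:0812.3687.

L. Gurvits and J. Leake. Counting matchings via capacity-preserving operators. *Combin. Probab. Comput.*, 30, 2021.

W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

C. D. Long. Terminal defects, growing multiplicity, and variance extremality in the double Dixie cup problem. arXiv:2604.25108, 2026.

K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

Y. Yu. Minimum variance in the coupon collector's problem. *J. Appl. Probab.*, 54:655–656, 2017.

## TECHNICAL APPENDIX

- A.1 Results Used from Earlier Work
- A.2 An Entropy Bound
- A.3 Balanced Assignments
- A.4 The Optimal Product Bound
- A.5 Averaging Two Rows
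- A.6 The Transition Under Imbalance
- A.7 Long-Tailed Marginals

## A THEORETICAL ANALYSIS

### A.1 Results Used from Earlier Work

Let $\Delta_N=\{\alpha\in\mathbb Z_{\ge0}^C:\sum_c\alpha_c=N\}$, and write $\alpha(A)=\sum_{c\in A}\alpha_c$. A set $B\subseteq\Delta_N$ is *M-convex* if, whenever $\alpha,\beta\in B$ and $\alpha_a>\beta_a$, some $b$ satisfies $\alpha_b<\beta_b$ and $\alpha-e_a+e_b\in B$. *Lorentzian* polynomials form a class of homogeneous polynomials with nonnegative coefficients, containing all nonnegative linear forms.

**(T1)** If $\Gamma$ is an integer-valued supermodular set function with $\Gamma(\emptyset)=0$, the integer vectors satisfying $\alpha(A)\ge\Gamma(A)$ for all $A$, with equality for the full set, form an M-convex set (Murota, 2003, Chapter 4).

**(T2)** If $B$ is M-convex, then $\sum_{\alpha\in B}x^\alpha/\alpha!$ is Lorentzian. Nonnegative linear substitutions, partial derivatives and products preserve the Lorentzian property (Brändén & Huh, 2020, Theorems 3.10 and 2.10, Corollaries 2.11 and 2.32).

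**(T3)** A Lorentzian polynomial $f$ of degree $n$ is strongly log-concave (ibid., Theorem 2.30). In particular, $f^{1/n}$ is concave on the nonnegative orthant. If $f$ has $n$ variables, then by Gurvits (2009, Theorem 3.5),

$$[t_1\cdots t_n]f\ge\frac{n!}{n^n}\operatorname{Cap}(f),\qquad \operatorname{Cap}(f)=\inf_{t>0}\frac{f(t)}{t_1\cdots t_n}.$$

**(T4)** Suppose a sequence of log-concave laws on integer intervals is asymptotically normal, with means $\mu$ and variances $\sigma^2\to\infty$. Then $\sigma\Pr(k)-(2\pi)^{-1/2}e^{-(k-\mu)^2/2\sigma^2}\to0$ uniformly in $k$ (Bender, 1973, Lemma 2).

### A.2 An Entropy Bound

**Proposition 1** (Entropy bound). *Let $1\le N\le M$, let $B\subseteq\Delta_N$ be M-convex, and let $\nu$ be a law on $B$ with mean $Np$. Every assignment with marginal $p$ satisfies*

$$\Pr\nolimits_P(S\in B)\ge\exp\big(-\mathrm{KL}(\nu\,\|\,\mathrm{Mult}(N,p))\big).$$

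*Proof.* Define

$$Q(x)=\sum_{\alpha\in B}\frac{N!}{\alpha!}x^\alpha,\qquad f(t)=Q\Big(\frac1M\sum_it_iP_i\Big)\Big(\frac1M\sum_it_i\Big)^{M-N}. \tag{7}$$

By (T2), $f$ is Lorentzian of degree $M$ in $M$ variables. The polynomial $Q$ is the sum of $x_{y_1}\cdots x_{y_N}$ over label sequences whose counts lie in $B$. So for $|I|=N$, the coefficient of $\prod_{i\in I}t_i$ in $Q(\sum_it_iP_i)$ is $N!\Pr(S\in B\mid I\text{ is observed})$. Summing over $I$ gives

$$[t_1\cdots t_M]f=\frac{M!}{M^M}\Pr\nolimits_P(S\in B). \tag{8}$$

By (T3), $\Pr_P(S\in B)\ge\operatorname{Cap}(f)$.

To bound the capacity, we may assume $\prod_it_i=1$ by homogeneity. The second factor of $f$ is then at least one. Put $x=\frac1M\sum_it_iP_i$. Jensen's inequality with weights $P_{ic}/(Mp_c)$ gives

$$\sum_cp_c\log\frac{x_c}{p_c}\ge\frac1M\sum_{i,c}P_{ic}\log t_i=0 .$$

A second application, with weights $\nu(\alpha)$, gives

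$$\log Q(x)\ge-\mathrm{KL}(\nu\,\|\,\mathrm{Mult}(N,p))+N\sum_cp_c\log\frac{x_c}{p_c}.$$

Hence $\operatorname{Cap}(f)\ge\exp(-\mathrm{KL}(\nu\,\|\,\mathrm{Mult}(N,p)))$. □

### A.3 Balanced Assignments

**Proposition 2** (The uniform collector is the worst case). *Let $P$ be balanced and $1\le N\le M$. Let $B\subseteq\Delta_N$ be nonempty, M-convex and invariant under permutations of the classes. Then*

$$\Pr\nolimits_P(S\in B)\ge\Pr\nolimits_{\bar P}(S\in B).$$

*If $B\ne\Delta_N$, equality holds only for $P=\bar P$. Every nonempty event in Eq. 2 satisfies the hypotheses on $B$.*

*Proof.* **The inequality.** Let $\nu$ be $\mathrm{Mult}(N,u)$ conditioned on $B$. Its mean is $Nu$ by symmetry, and its divergence is $-\log Q(u)$. Since $Q(u)=\Pr_{\bar P}(S\in B)$, Proposition 1 gives the inequality. Its proof also gives $\operatorname{Cap}(f)=Q(u)=f(\mathbf 1)$.

**The events.** We have $D_r(\alpha)=\max_A(r|A|-\alpha(A))$. So the event in Eq. 2 says that $\alpha(A)\ge\Gamma(|A|)$ for all $A$, where

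$$\Gamma(j)=\max\{0,\max_{r\in R}(rj-k_r)\}.$$

This function is convex. If the event is nonempty, then $\Gamma(0)=0$ and $\Gamma(C)\le N$. Raising $\Gamma(C)$ to $N$ preserves convexity on $\{0,\dots,C\}$. A convex function of $|A|$ is supermodular, so (T1) applies.

**Equality.** Suppose $B\ne\Delta_N$, which forces $N\ge2$, and suppose $P_1\ne u$. We show that the first step of Gurvits's induction is strict. Let $G=(1-1/M)^{M-1}$. Write $f=\sum_\beta f_\beta t^\beta$, and for $t>0$ let $\nu_t(\beta)=f_\beta t^\beta/f(t)$. Since $\mathbf 1$ minimizes $f(t)/\prod_it_i$, the law $\nu_{\mathbf 1}$ has mean $\mathbf 1$. Consequently

$$d(t):=\mathrm{KL}(\nu_{\mathbf 1}\|\nu_t)=\log\frac{f(t)}{Q(u)\prod_it_i}.$$

Suppose $\beta_1$ has mean one under $\nu_t$, and let $\phi$ be its generating function. Then $\phi(y)\ge y$ by convexity, and $\phi^{1/M}$ is concave by (T3). Put $a=\phi(0)$ and $b=\phi'(0)=\nu_t(\beta_1=1)$. If $a=0$, then $b=1>G$. Otherwise

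$$y\le\phi(y)\le a\Big(1+\frac{by}{Ma}\Big)^M\qquad(y\ge0).$$

This forces $b>0$, and taking $y^*=Ma/((M-1)b)$ gives $b\ge G$. If $b=G$, then $\phi^{1/M}$ is affine on $[0,y^*]$. As $\phi(1)=\phi'(1)=1$, we then have $\phi=\ell^M$ with $\ell=(M-1+y)/M$.

At $t=\mathbf 1$, Eq. 7 gives

$$\phi(y)=\frac{\ell^M}{Q(u)}\,Q\Big(u+\frac{y-1}{M\ell}(P_1-u)\Big).$$

So $b=G$ would give $Q(x)=Q(u)$ at some point $x\ne u$ of the simplex. Since $Q^{1/N}$ is symmetric and concave, $Q(u)$ is the maximum of $Q$ on the simplex. This maximum would be attained throughout the convex hull of the permutations of $x$, which has dimension $C-1$. Then $Q=Q(u)(\sum_cx_c)^N$, contradicting $B\ne\Delta_N$. Thus $\nu_{\mathbf 1}(\beta_1=1)=G+\zeta$ for some $\zeta>0$.

Let $\tilde f(t_2,\dots,t_M)=\partial_1f(0,t_2,\dots,t_M)$. Given $t_2,\dots,t_M>0$, choose $t_1$ so that $\beta_1$ has mean one under $\nu_t$. This is possible because the support of $\beta_1$ does not depend on $t$, and it either equals $\{1\}$ or has points on both sides of 1. Then

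$$\frac{\tilde f(t_2,\dots,t_M)}{t_2\cdots t_M}=Q(u)\,e^{d(t)}\,\nu_t(\beta_1=1)\ge Q(u)\min\{Ge^{\zeta^2/2},\,G+\zeta/2\}.$$

Here we used $b\ge G$ when $d(t)\ge\zeta^2/2$, and Pinsker's inequality otherwise. Hence $\operatorname{Cap}(\tilde f)>GQ(u)$. Apply (T3) to $\tilde f$. Since $G\,(M-1)!/(M-1)^{M-1}=M!/M^M$, Eq. 8 gives $\Pr_P(S\in B)>Q(u)$. □

**Unions of events.** In Eq. 2, "for all $r$" cannot be replaced by "for some $r$". Take $2k$ rows $(\frac12,\frac12,0)$ and $k$ rows $(0,0,1)$, with $N=M=3k$. The complement of $\{D_1\le0\}\cup\{D_{2k-1}\le3k-3\}$ says that one class is empty and another has at least $2k$ samples. Its probability under $P$ is $2\cdot4^{-k}$. Under $\bar P$ it is at most

$$6\cdot27^{-k}\sum_{j\le k}\binom{3k}j\le12\cdot27^{-k}\binom{3k}k=O(4^{-k}k^{-1/2}).$$

So for large $k$ the union is less likely under $P$ than under $\bar P$.

### A.4 The Optimal Product Bound

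From here on, $M=N$.

**Proposition 3** (Product bound). *Eq. 4 holds whenever all $\lambda_c\ge1$. Any nonnegative function that can replace $\psi$ in Eq. 4 is at most $\psi$ at every rational $\lambda\ge1$. For $\lambda\ge2$,*

$$-\log\psi(\lambda)\le(1+5/\lambda)e^{-\lambda}\le4e^{-\lambda}. \tag{9}$$

*Proof.* For any law $\nu$ on the positive integers with mean $\lambda$, and any $z>0$, Jensen's inequality gives

$$e^{-\lambda}(e^z-1)(\lambda/z)^\lambda\ge\exp\big(-\mathrm{KL}(\nu\|\mathrm{Poi}(\lambda))\big). \tag{10}$$

For $\lambda>1$, equality holds when $\nu$ is $\mathrm{Poi}(z)$ conditioned to be positive, with $z$ chosen to give mean $\lambda$. Now condition on $\{1,\dots,K\}$ instead, and adjust $z$ to keep the mean. As $K\to\infty$, this gives finitely supported laws whose divergence tends to $-\log\psi(\lambda)$. For $\lambda=1$, the point mass at 1 attains this value.

Choose such a finitely supported law $\nu_c$ for each class. Add a new class and $L-N$ rows concentrated on it. Covering the original classes is an M-convex event, since it is a translate of a discrete simplex. Apply Proposition 1 with $\bigotimes_c\nu_c$ on the original counts, giving the remaining count to the new class. As $L\to\infty$, the multinomial probabilities converge pointwise to those of $\bigotimes_c\mathrm{Poi}(\lambda_c)$. Therefore

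$$F(P)\ge\exp\Big(-\sum_c\mathrm{KL}(\nu_c\|\mathrm{Poi}(\lambda_c))\Big).$$

Letting $K\to\infty$ proves Eq. 4.

For optimality, take the uniform matrix with $N=\lambda C$. Since $N!\le e\sqrt N(N/e)^N$,

$$F(\bar P)=\frac{N!}{C^N}[z^N](e^z-1)^C\le\frac{N!}{C^N}\inf_{z>0}\frac{(e^z-1)^C}{z^N}\le e\sqrt N\,\psi(\lambda)^C.$$

Take $C$-th roots and let $C\to\infty$.

For Eq. 9, modify $\mathrm{Poi}(\lambda)$ by moving mass $e^{-\lambda}$ from each of 0 and 2 to 1. This preserves the mean and gives $\mathrm{KL}\le\chi^2=e^{-\lambda}(1+4/\lambda+2/\lambda^2)$. Now use Eq. 10. □

### A.5 Averaging Two Rows

We use the notation of Eq. 5. Fix rows $i\ne j$, and let $V$ be the set of classes missed by the other $N-2$ rows. Put

$$s_A=\Pr(A\subseteq V),\quad h_A=\Pr(V=A),\quad g=h_\emptyset,\quad w_A=\prod_{a\in A}w_a,\quad \|v\|_s^2=\sum_as_av_a^2,$$

and define the quadratic form

$$\mathcal K(v)=\sum_ah_av_a^2-\sum_{a\ne b}h_{ab}v_av_b .$$

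Sums over $a\ne b$ run over ordered pairs. Conditioning on $V$ gives

$$F(P)=g+\sum_ah_a\big(1-(1-P_{ia})(1-P_{ja})\big)+\sum_{a\ne b}h_{ab}P_{ia}P_{jb}.$$

Let $P'$ be obtained by replacing both rows by their average, and let $q_a(P)=\prod_k(1-P_{ka})$. With $v=(P_i-P_j)/2$, we obtain

$$F(P)-F(P')=\mathcal K(v),\qquad q_a(P')-q_a(P)=s_av_a^2. \tag{11}$$

Since $s_A=\prod_{k\ne i,j}(1-P_k(A))$, we also have

$$h_{ab}\le s_{ab}\le s_as_b,\qquad s_A\le e^2w_A,\qquad \sum_as_a\le m+7\delta. \tag{12}$$

The last bound uses $s_a\le w_ae^{P_{ia}+P_{ja}}$ and $e^x\le1+3.5x$ on $[0,2]$.

**Lemma 1** (Near-independence of missing classes). *Let $\eta_a=w_a+\sum_kP_{ka}\langle P_k,w\rangle$ and $\xi=e^2\sqrt{m(2m+1)\,\delta\log(e/\delta)}$. For every $A$ and every $v\in\mathbb R^C$,*

$$0\le h_A-gs_A\le s_A\sum_{a\in A}s_a+\sum_{c\notin A}(s_As_c-s_{A\cup c})\le e^4w_A\sum_{a\in A}\eta_a, \tag{13}$$

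$$\Big|\sum_{a\ne b}h_{ab}v_av_b-g\langle s,v\rangle^2\Big|\le\xi\|v\|_s^2. \tag{14}$$

*Proof.* Eq. 13 is trivial if $s_A=0$. Otherwise, redraw each of the $N-2$ labels that fell in $A$ from its row conditioned to avoid $A$. The resulting labels have the original law conditioned on $A\subseteq V$. Let $V'\subseteq V$ be the set of classes outside $A$ that remain missing. Then

$$0\le\frac{h_A}{s_A}-g=\Pr(V'=\emptyset\ne V)\le\mathbb E|V|-\mathbb E|V'|=\sum_cs_c-\sum_{c\notin A}\frac{s_{A\cup c}}{s_A}.$$

This proves the first two inequalities.

For the third, put $x_k=P_k(A)$ and $y_k=P_{kc}$, where $c\notin A$. Telescoping the difference of products gives

$$s_As_c-s_{A\cup c}\le\sum_{k\ne i,j}x_ky_k\prod_{l\ne i,j,k}(1-x_l)(1-y_l)\le e^3w_Aw_c\sum_kx_ky_k .$$

Sum over $c$, and use $s_As_a\le e^4w_Aw_a$ for $a\in A$.

For Eq. 14, let $E_{ab}=h_{ab}-gs_as_b$ for $a\ne b$, and let $E_{aa}=-gs_a^2$. By Eq. 12, $|E_{ab}|\le s_as_b$. For $a\ne b$, we also have $|E_{ab}|\le(h_{ab}-gs_{ab})+(s_as_b-s_{ab})$. Applying Eq. 13 to pairs, and its last inequality to singletons, yields

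$$\sum_{a,b}|E_{ab}|\le e^4(2m+1)\sum_aw_a\eta_a .$$

By Jensen's inequality, and because $(1+\lambda)e^{-\lambda}$ is decreasing,

$$\sum_aw_a\eta_a=\sum_aw_a^2+\sum_k\langle P_k,w\rangle^2\le\sum_a(1+\lambda_a)w_a^2\le m\delta\log(e/\delta).$$

Finally, Cauchy–Schwarz gives

$$\sum_{a,b}|E_{ab}v_av_b|\le\Big(\sum_{a,b}|E_{ab}|\Big)^{1/2}\Big(\sum_{a,b}s_as_bv_a^2v_b^2\Big)^{1/2}\le\xi\|v\|_s^2.\qquad□$$

Since $h_a\ge gs_a$, Eqs. 12 and 14 give two lower bounds:

$$\mathcal K(v)\ge g\|v\|_s^2-\Big(\sum_as_a|v_a|\Big)^2, \tag{15}$$

$$\mathcal K(v)\ge g\big(\|v\|_s^2-\langle s,v\rangle^2\big)-\xi\|v\|_s^2. \tag{16}$$

### A.6 The Transition Under Imbalance

**Proposition 4** (Transition).

*(a) Let $\bar m=m+7\delta$ and $\kappa=\max\{1-2\bar m,\,(1-\bar m)^2-\xi\}$. If $\bar m<1$ and $\kappa>0$, then $(p,N)$ is safe, and every $P$ with marginal $p$ satisfies*

$$F(P)-F(\bar P)\ge\kappa\big(\mathbb E_{\bar P}[U_N]-\mathbb E_P[U_N]\big).$$

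*In particular, for each $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that $m\le1-\varepsilon$ and $\delta\le\delta_\varepsilon$ imply safety.*

*For the remaining parts, consider a sequence with $C\to\infty$, $m=O(1)$, and $p_{\max}/p_{\min}\le\rho$ for a fixed $\rho$.*

*(b) If $\liminf\Theta(w)>1$, then $(p,N)$ is eventually unsafe.*

*(c) If $\limsup\Theta(w)<1$ and $\rho<2$, then $(p,N)$ is eventually safe.*

*Proof.* **(a)** The union bound gives $g\ge1-\bar m$, and Cauchy–Schwarz gives $(\sum_as_a|v_a|)^2\le\bar m\|v\|_s^2$. Eqs. 15 and 16 therefore give $\mathcal K(v)\ge\kappa\|v\|_s^2$.

By Eq. 11, averaging two rows cannot increase $F+\kappa\sum_aq_a$. Among the minimizers of this function with marginal $p$, choose one of least Frobenius norm. Averaging unequal rows would reduce that norm, so this minimizer is $\bar P$. This proves the displayed inequality. Its right side is positive for $P\ne\bar P$, by strictness in Eq. 1.

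**Preparation for (b) and (c).** Since $w_a\ge\delta^\rho$, we have $\delta\le(m/C)^{1/\rho}\to0$, and hence $\xi\to0$. We may assume $m\ge1/4$. This is automatic in (b), and in (c) the other case is covered by (a). Then $\delta\ge1/(4C)$, so uniformly in $a$,

$$\lambda_a\to\infty,\qquad\lambda_a\le\rho\log(1/\delta)=O(\log C),\qquad p_a\le\rho/C. \tag{17}$$

Any $N-2$ rows have column sums at least $\lambda_c-2$. Proposition 3 thus gives $g\ge\exp(-4e^2m)\ge g_0$ for a constant $g_0>0$. This holds for every assignment with marginal $p$ and every pair of rows.

If all $s_a>0$, let $\sigma=C/\sum_as_a^{-1}$. Then $\sum_a(s_a-\sigma)^2/s_a=\Theta(s)$. For $\sum_av_a=0$, Cauchy–Schwarz gives

$$\langle s,v\rangle^2=\Big(\sum_a(s_a-\sigma)v_a\Big)^2\le\Theta(s)\|v\|_s^2. \tag{18}$$

**(b)** Start from $\bar P$. By Eq. 17, $s_a=(1-p_a)^{N-2}=(1+o(1))w_a$ and $\eta_a\le\delta(1+\lambda_a)=o(1)$, uniformly in $a$. Thus $\Theta(s)=\Theta(w)+o(1)$, and Eq. 13 gives $h_a\le(g+o(1))s_a$.

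Take $v_a=1-\sigma/s_a$. Then $\sum_av_a=0$ and $\langle s,v\rangle=\|v\|_s^2=\Theta(s)$. By Eq. 14,

$$\mathcal K(v)\le\Theta(s)\big[g(1-\Theta(s))+o(1)\big]<0.$$

Replace two rows by $p\pm\tau v$ for a small $\tau>0$. By Eq. 11, this changes $F$ by $\tau^2\mathcal K(v)<0$.

**(c)** Let $P$ minimize $F$ among assignments with marginal $p$. We first show that $q_a(P)\ge(1-o(1))w_a$, uniformly in $a$.

Fix $a$ and put $\tau=\lambda_a^{-2}$. By Eq. 17, eventually $p_a\le\tau/2$. While some entry of column $a$ exceeds $\tau$, average its row with a row whose entry in that column is at most $p_a$. Each step reduces the column's sum of squares by at least $\tau^2/8$. That sum starts at no more than $\lambda_a$, so the process stops within $8\lambda_a^5$ steps. The final matrix $P^*$ satisfies

$$q_a(P^*)\ge e^{-\lambda_a/(1-\tau)}=(1-o(1))w_a.$$

At each step, $\|v\|_1\le1$ and $s_b\le e^2\delta$ for all $b$. So Eq. 15 gives $\mathcal K(v)\ge g_0s_av_a^2-e^4\delta^2$. Summing Eq. 11 over the steps and using minimality,

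$$0\ge F(P)-F(P^*)\ge g_0\big(q_a(P^*)-q_a(P)\big)-8e^4\lambda_a^5\delta^2 .$$

Because $\rho<2$, we have $\lambda_a^5\delta^2/w_a\le(\rho\log(1/\delta))^5\delta^{2-\rho}\to0$. This proves the claim.

For any two rows of $P$, we now have $s_a\ge q_a(P)\ge(1-o(1))w_a>0$. Together with Eq. 12 and $C^2/\sum_aw_a^{-1}\le m$, this gives $\Theta(s)\le\Theta(w)+o(1)$. By Eqs. 16 and 18, their half-difference $v$ satisfies

$$\mathcal K(v)\ge\big(g_0(1-\Theta(w))-o(1)\big)\|v\|_s^2 .$$

If the rows differed, averaging them would strictly reduce $F$. Hence $P=\bar P$. □

### A.7 Long-Tailed Marginals

**Proposition 5** (One expected missing class). *Fix $\rho>1$ and $\varepsilon>0$, and let $p_j\propto\rho^{-j/(C-1)}$ for $0\le j<C$. There is $C_0$ such that Eq. 6 holds whenever $N\ge C\ge C_0$.*

*Proof.* Let $m'=\mathbb E_{\bar P}[U_N]=\sum_c(1-p_c)^N\le m$. If $N\ge2\rho C\log C$, then $m\le1/C$. Otherwise $Np_c^2=o(1)$ uniformly, so $m'=(1-o(1))m$. For large $C$, the condition $m'\le1-\varepsilon$ therefore gives $m\le1-\varepsilon/2$ and $\delta\le C^{-1/\rho}$. Proposition 4(a) proves safety.

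Now consider any sequence with $C\to\infty$ and $m'\ge1+\varepsilon$. It suffices to find an unsafe subsequence. After passing to a subsequence, one of three cases holds.

**Case 1: $m$ is bounded.** Let $k=\lfloor C/3\rfloor$, and let $\lambda'$ be the largest $\lambda_c$ among the $k$ rarest classes. Then $e^{-\lambda'}\le m/k$. The $k$ most frequent classes have $\lambda_c\ge\rho^{1/3}\lambda'$, so

$$\frac{C^2}{\sum_cw_c^{-1}}\le\frac{C^2}k\Big(\frac mk\Big)^{\rho^{1/3}}\to0.$$

Thus $\Theta(w)=m-o(1)$, and Proposition 4(b) applies.

For the other cases, let $k=\lfloor C/2\rfloor$, and let $\mathcal R$ be the set of the $k$ rarest classes. Pair each class $j<k$ with the class $j+\lceil C/2\rceil\in\mathcal R$. The probabilities in each pair have ratio at least $\sqrt\rho$.

**Case 2: $N/C\to1$.** For large $C$, we have $Np(\mathcal R)\le N/(1+\sqrt\rho)\le k-1$. Give $k-1$ rows mass $Np(\mathcal R)/(k-1)$ on $\mathcal R$, and give the other rows no mass there. Within $\mathcal R$ and within its complement, distribute mass in proportion to $p$. This assignment has marginal $p$ and cannot cover $\mathcal R$. Since $N\ge C$, we have $F(\bar P)>0$.

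**Case 3: $m\to\infty$ and $\liminf N/C>1$.** We compute $\mathcal K$ at $\bar P$. Put $n=N-2$. Let the $X_c$ be independent $\mathrm{Poi}(zp_c)$ variables conditioned to be positive, with $z$ chosen so that $\sum_c\mathbb EX_c=n$. Since $x\le x/(1-e^{-x})\le1+x$, we have $n-C\le z\le n$. Thus $\bar z=z/C$ is bounded away from zero and is $O(\log C)$. Each $zp_c$ is within a factor $\rho$ of $\bar z$. The multinomial formula gives

$$h_A=\frac{n!}{z^n}\prod_{c\notin A}(e^{zp_c}-1)\ \Pr\Big(\sum_{c\notin A}X_c=n\Big). \tag{19}$$

Each $X_c$ is log-concave, with variance of order $\bar z$ and third absolute central moment $O(\bar z^{3/2})$. For any sequence of sets with $|A|\le2$, the sum in Eq. 19 is therefore log-concave, and it is asymptotically normal by Lyapunov's theorem. Its variance is of order $C\bar z$ and is asymptotic to the variance for $A=\emptyset$. Its mean is $n-O(\bar z)=n-o(\sqrt{C\bar z})$. By (T4), uniformly for $|A|\le2$,

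$$h_A=(1+o(1))\,g\prod_{a\in A}\omega_a,\qquad \omega_a=\frac1{e^{zp_a}-1},\qquad w_a\le\omega_a=O(1).$$

Let $v$ equal $1$ on $\mathcal R$, $-1$ on the paired classes, and $0$ on any remaining class. Then $\sum_av_a=0$ and $W:=\sum_a\omega_a|v_a|\ge m-1\to\infty$. By convexity of $e^x-1$, the value of $\omega$ at the rare class of each pair is at least $\sqrt\rho$ times its value at the frequent class. Therefore

$$\frac{\mathcal K(v)}g=O(W)-\langle\omega,v\rangle^2+o(W^2)\le-\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^2W^2+o(W^2)<0.$$

By Eq. 11, replacing two rows of $\bar P$ by $p\pm\tau v$ for a small $\tau>0$ reduces the coverage probability. □
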